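# PENETRATION AND SHIELDING FOR HYPERBOLIC MAXWELL EQUATIONS WITH BEAN'S LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a superconducting wall keeps the field of a weak exterior current out of the region it encloses, when Bean's law is coupled to the full Maxwell equations. We assume constant permittivity and permeability, zero initial data, and a finite time horizon, and we measure currents in $H^s((0,T),L^2)$. In two space dimensions, currents that are small for $s=1$ are shielded exactly. In three dimensions this fails, however thick the wall, provided that a straight light ray from the source can reach the interior of the enclosed region in time. In that case, the largest field transmitted by currents of small norm $M$ is of order $M^{1/(1-s)}$, up to a logarithmic factor, for $0\le s<1$. For $s=1$ it lies between $\exp(-CM^{-2})$ and $\exp(-cM^{-1/7})$. Moreover, in three dimensions the field of a Baire-generic current with $s=1$ is unbounded near every space-time point that such a ray can reach. Exact three-dimensional shielding for $s>1$ remains open.

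## 1. Introduction

A type-II superconductor responds to an exterior field by carrying screening currents. In the critical-state model of Bean [4], their density is bounded by a critical value, which is attained wherever the electric field is nonzero. A weak field therefore enters a slab only through a surface layer, and behind this layer it vanishes identically. This field-free core is the counterpart of the Meissner effect in Bean's model.

Suppose that a superconductor $\Omega_{sc}$ lies in a bounded domain $\Omega$ with constant permittivity and permeability. We choose units in which these two constants and the critical current density equal one. An applied current $u$ then generates fields $E,H$ and a current $J$ satisfying

$$
\begin{cases}
E_t-\operatorname{curl}H+J=u,\quad H_t+\operatorname{curl}E=0&\text{in }(0,T)\times\Omega,\\
J\cdot E=j_c|E|,\quad |J|\le j_c&\text{a.e. in }(0,T)\times\Omega,\\
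E\times n=0&\text{on }(0,T)\times\partial\Omega,\\
E(0)=H(0)=0&\text{in }\Omega,
\end{cases}\tag{1.1}
$$

where $j_c$ is the indicator function of $\Omega_{sc}$.

Without the displacement current $E_t$, the model becomes the variational inequality of Prigozhin [12]. For long cylinders in an axial field, Crasta and Malusa [6] determined the quasistatic penetration explicitly. The well-posedness of the hyperbolic system is due to Jochmann [8, 9]. Yousept studied its optimal control by divergence-free currents [15] and its extension to field-dependent critical currents [16]. The scalar analogue of (1.1) is the wave equation with dry friction, for which stopping in time has been investigated; see [3, 7]. In particular, Haraux [7] uses that in one dimension the friction changes the Riemann invariants at a bounded rate. We know of no earlier result that decides whether (1.1) has a field-free core in two or three dimensions.

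### 1.1. The shielding problem

Let $K$ be a compact set surrounded by the superconductor, and let the current be applied in an open set $\omega$ outside this wall. We set

$$
Y:=\{v\in L^2(\Omega)^3:\operatorname{div}v=0,\ v=0\text{ a.e. outside }\omega\},\qquad \mathcal U^s:=H^s((0,T),Y).
$$

Writing $U_u=(E,H)$ for the state, we study the transmitted field

$$
\Lambda_s(M):=\sup\Big\{\max_{0\le t\le T}\|U_u(t)\|_{L^2(K)}:\ \|u\|_{\mathcal U^s}\le M\Big\}.
$$

The index $s=1$ corresponds to the strong solutions on which [15] rests.

In two dimensions, we prove that $\Lambda_1(M)=0$ for small $M$ (Theorem 5.1). In three dimensions, suppose that a straight light ray from $\omega$ can reach the interior of $K$ before time $T$. Then $\Lambda_1(M)>0$ for every $M>0$, although $\Lambda_1(M)$ tends to zero faster than every power of $M$. For $0\le s<1$ we find the exact power law (Theorem 5.2). We also show that a generic current in $\mathcal U^1$ leaves no field-free region within reach of such rays (Theorem 3.3).

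The lower bound uses $N$ nested pulses of amplitude $O(1/N)$ with the diffractive scaling of [1]. Concentration along a light ray is the known mechanism behind the failure of the endpoint Strichartz estimate in three dimensions, due to Klainerman and Machedon [10]. That linear fact does not transfer to (1.1) by perturbation, since $J$ is of order one while the pulses are small. Instead, we place each pulse according to the exact nonlinear solution produced by the previous ones, and we use causality to show that it raises a certain average along the rays.

The upper bounds follow the local energy method (cf. [2]). They require an $L^4$ estimate for waves in which a bounded source is paid for by the $L^1$ norm of the wave, which Bean's dissipation controls. We derive it from an interaction functional in the spirit of Planchon and Vega [11] and the angular Whitney decomposition of Tao, Vargas, and Vega [14].

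## 2. Preliminaries

We write $\|\cdot\|_p$ for spatial norms, and $L^p$ and $L^pL^q$ for space-time norms, with the time exponent first. The notation $a\lesssim b$ means $a\le Cb$. Unless stated otherwise, the positive constants $c,C$ may depend on $T$ and the geometry.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain, and $\Omega_{sc},\omega\subset\Omega$ are nonempty and open. The set $K$ is nonempty and compact. With $K_r:=\{x\in\mathbb R^d:\operatorname{dist}(x,K)\le r\}$, there is $L>0$ such that

$$
K_L\subset\Omega\setminus\omega,\qquad K_L\setminus K\subset\Omega_{sc}.
$$

For $d=2$, all fields take values in $\mathbb R^3$ and $\partial_3=0$, so both polarizations are included.

**Definition 2.2.** A point $(t_1,x^1)\in(0,T)\times\Omega$ is *illuminated* if there is $x^0\in\omega$ such that $0<|x^1-x^0|<t_1$ and the segment $[x^0,x^1]$ lies in $\Omega$. The segment may cross $\Omega_{sc}$. The open set of illuminated points is denoted by $\mathcal R$.

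### 2.1. Well-known results

For every $u\in L^2L^2$, the system (1.1) has a unique mild solution $(U_u,J)$ with $U_u\in C([0,T],L^2(\Omega)^6)$; see [8, Theorem 1] and [15, Lemma 2.3]. In both dimensions this also follows from maximal monotone operator theory [5], because the Maxwell operator is skew-adjoint and $E\mapsto\int j_c|E|$ is convex and Lipschitz on $L^2$. Integrating Faraday's law gives

$$
H=\operatorname{curl}A,\qquad A(t):=-\int_0^tE\,dt'.\tag{2.1}
$$

Let $\tilde U=(\tilde E,\tilde H)$ and $\tilde J$ be the differences of the solutions for the controls $u+f$ and $u$. Bean's law implies $\tilde J\cdot\tilde E\ge0$. For every Lipschitz function $\phi(t,x)$, Poynting's identity reads

$$
\frac12\int_\Omega(\phi|\tilde U|^2)(t)+\int_0^t\!\!\int_\Omega\phi\,\tilde J\cdot\tilde E
=\int_0^t\!\!\int_\Omega\Big(\frac12\phi_t|\tilde U|^2+\nabla\phi\cdot(\tilde E\times\tilde H)+\phi f\cdot\tilde E\Big).\tag{2.2}
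$$

It holds for mild solutions by approximation of the source $f-\tilde J$ in the linear Maxwell system.

**Lemma 2.3.**

(i) We have $\|\tilde U\|_{L^\infty L^2}\le2\|f\|_{L^1L^2}$.

(ii) If $g$ is $1$-Lipschitz and $f=0$ on $\{g(x)>t\}$, then $\tilde U$ and $\tilde J$ vanish on this set.

(iii) If $u\in\mathcal U^1$, then $\|U_u\|_{L^\infty L^2}+\|\partial_tU_u\|_{L^\infty L^2}\lesssim\|u\|_{\mathcal U^1}$.

*Proof.* For (i), take $\phi=1$. For (ii), take $\phi=(g(x)-t)_+$ and use $|\tilde E\times\tilde H|\le|\tilde U|^2/2$. This gives $\tilde U=0$ on the set in question, and Ampère's law then gives $\tilde J=0$ there. For (iii), extend the control and the solution by zero to negative times and apply (i) to a time translate. □

## 3. Penetration analysis

In this section $d=3$, and $(t_1,x^1)$ is an illuminated point. Put $t_0:=t_1-|x^1-x^0|>0$. After a rigid motion, $x^0=t_0e_1$ and $x^1=t_1e_1$. We use the moving coordinates $z=(z_1,z')=x-te_1$.

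Choose $R\in(0,t_1-t_0)$ so small that, for $|z|\le R$, the point $z+te_1$ lies in $\Omega$ for $t\in[t_0,t_1]$ and in $\omega$ for $t\in[t_0,t_0+R]$. Fix $0\le\sigma\in C_c^\infty(t_0,t_0+R)$ with $\int\sigma=1$, and let $\rho_0:=\min\{1,R/10\}$. For a control $u$ and $|z|<R$, define

$$
X_u(z):=(E_2+H_3)(t_1,z+t_1e_1)+\int_{t_0}^{t_1}J_2(t,z+te_1)\,dt.\tag{3.1}
$$

The last term is at most $T$ in modulus. Hence the field has arrived wherever $X_u>T$, and our goal is to make $X_u$ large.

For $0<\rho\le\rho_0$ and a constant $\delta\in(0,1]$ to be fixed, set

$$
\lambda:=\delta\rho^2,\qquad B_\rho:=[0,\lambda]\times[0,\rho]^2.
$$

Let $\beta$ be the density of $\sum_{i\ge1}2^{-i}\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]$. It is supported in $[0,1]$, and it is smooth because its Fourier transform decays faster than every power. We define the probability density

$$
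\psi_\rho(z):=|B_\rho|^{-1}\beta(z_1/\lambda)\beta(z_2/\rho)\beta(z_3/\rho).
$$

The function $\beta$ is the convolution of $2\beta(2\,\cdot)$ with the uniform distribution on $[0,1/2]$. Using this twice in $z_1$ and once in each of $z_2,z_3$, we obtain a probability measure $\mu_\rho$ with

$$
\psi_\rho=\mu_\rho*\psi_{\rho/2},\qquad \operatorname{supp}\mu_\rho+B_{\rho/2}\subset B_\rho.\tag{3.2}
$$

Finally, fix $\Gamma\in C_c^\infty((-1,2)^3)$ with $\partial_1\Gamma=1$ on $[0,1]^3$, and introduce the divergence-free profile

$$
b_\rho(z):=(-\delta\rho\,\partial_2\Gamma,\ \partial_1\Gamma,\ 0)(z_1/\lambda,z'/\rho).
$$

**Lemma 3.1.** There is $\delta\in(0,1]$, depending only on $T$, with the following property. Let $u\in L^2L^2$, $0<\rho\le\rho_0$, $z^*+B_\rho\subset B_{\rho_0}$, and $a\ge\rho$. Then the current $f(t,x):=a\sigma(t)b_\rho(x-te_1-z^*)$ satisfies

$$
\int(X_{u+f}-X_u)(z)\,\psi_\rho(z-z^*)\,dz\ge\frac a2.
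$$

*Proof.* By the choice of $\rho_0$, all profiles used here are supported in $\{|z|<R\}$. We take $z^*=0$ to simplify the notation. The constants in this proof are independent of $\delta,\rho,a,u$. Lemma 2.3 yields

$$
\|\tilde U\|_{L^\infty L^2}\le2\|f\|_{L^1L^2}\lesssim a|B_\rho|^{1/2},\qquad \tilde U=0\text{ and }\tilde J=0\ \text{ for }z_1>2\lambda.\tag{3.3}
$$

We need a test function of mean zero in $z_1$, and we put its negative part into the undisturbed region ahead of the pulse. Thus, let $\Psi$ be the compactly supported function with

$$
\partial_1\Psi=\psi_\rho-\psi_\rho(\cdot-2\lambda e_1).
$$

Its support lies in $[0,3\lambda]\times[0,\rho]^2$. With $\nabla'=(\partial_2,\partial_3)$, we have

$$
\|\nabla'\Psi\|_1\lesssim\delta\rho,\qquad
\|\nabla'\Psi\|_2\lesssim\delta\rho|B_\rho|^{-1/2},\qquad
\|\nabla'^2\Psi\|_2\lesssim\delta|B_\rho|^{-1/2}.\tag{3.4}
$$

Consider the fields $V:=(-\partial_2\Psi,\partial_1\Psi,0)$ and $W:=(-\partial_3\Psi,0,\partial_1\Psi)$, evaluated at $x-te_1$. Direct differentiation gives

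$$
V_t-\operatorname{curl}W=(0,\partial_{33}\Psi,-\partial_{23}\Psi),\qquad
W_t+\operatorname{curl}V=(0,-\partial_{23}\Psi,\partial_{22}\Psi).
$$

Since $\tilde U(t_0)=0$, testing the equations for $\tilde U$ with $(V,W)$ yields

$$
\begin{aligned}
&\int(\tilde E\cdot V+\tilde H\cdot W)(t_1)+\int_{t_0}^{t_1}\!\!\int\tilde J\cdot V\\
&\qquad=\int_{t_0}^{t_1}\!\!\int\Big(f\cdot V+\tilde E\cdot(V_t-\operatorname{curl}W)+\tilde H\cdot(W_t+\operatorname{curl}V)\Big).
\end{aligned}
$$

The terms on the left that contain $\partial_1\Psi$ add up to $\int(X_{u+f}-X_u)\partial_1\Psi$. By (3.3), this equals $\int(X_{u+f}-X_u)\psi_\rho$. On the right, $\iint f_2\,\partial_1\Psi=a$, because the second component of $b_\rho$ is one on $B_\rho$ and zero for $z_1\ge2\lambda$.

Since $|\tilde J|\le2$, the term containing $\tilde J_1$ is $O(T\delta\rho)$. By (3.3) and (3.4), all remaining terms are $O((1+T)\delta a)$. As $\rho\le a$, we conclude that

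$$
\int(X_{u+f}-X_u)\psi_\rho\ge a-C(1+T)\delta a,
$$

and it suffices to choose $\delta$ small. □

From now on $\delta$ is fixed. The gains in Lemma 3.1 add linearly, whereas the norms of pulses at different scales add in squares.

**Proposition 3.2.** Let $(t_1,x^1)\in\mathcal R$, let $G\subset\Omega$ be a neighborhood of $x^1$, and let $u\in L^2L^2$ and $m>0$. For every $N\in\mathbb N$ there is a divergence-free $f_N\in C_c^\infty((0,T)\times\omega)^3$ such that

$$
\|f_N\|_{W^{1,\infty}((0,T),L^2)}\le CN^{-1/2},
$$

$$
\|U_{u+f_N}(t_1)\|_{L^\infty(G)}\ge m,\qquad \|U_{u+f_N}(t_1)\|_{L^2(G)}\ge c\,16^{-N}.
$$

The constants may depend on all the data, but not on $N$.

*Proof.* Take $R$ so small that the ball of radius $R$ around $x^1$ lies in $G$. Put

$$
\rho_n:=2^{-n}\rho_0,\qquad \gamma:=\Big|\int X_u\psi_{\rho_0}\Big|+T+2m+1,\qquad a:=\frac{2\gamma}N.
$$

Then $a\ge\rho_n$ for $n>N$. Starting from $u_0=u$ and $z^0=0$, we construct $u_n$ and $z^n$ for $1\le n\le2N$.

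By (3.2), an average against $\psi_{\rho_{n-1}}$ is a mean of averages against translates of $\psi_{\rho_n}$. Hence there is $z^n$ with $z^n+B_{\rho_n}\subset z^{n-1}+B_{\rho_{n-1}}$ and

$$
\int X_{u_{n-1}}\psi_{\rho_n}(\cdot-z^n)\ge\int X_{u_{n-1}}\psi_{\rho_{n-1}}(\cdot-z^{n-1}).
$$

For $n\le N$, let $u_n:=u$. For $n>N$, let $u_n:=u_{n-1}+a\sigma(t)b_{\rho_n}(x-te_1-z^n)$. By Lemma 3.1, each of the last $N$ steps raises the average by at least $a/2$. Set $f_N:=u_{2N}-u$. In view of (3.1), the state for $u+f_N$ satisfies

$$
\int(E_2+H_3)(t_1,z+t_1e_1)\,\psi_{\rho_{2N}}(z-z^{2N})\,dz\ge2m.
$$

Both lower bounds follow, since $\|\psi_{\rho_{2N}}\|_1=1$ and $\|\psi_{\rho_{2N}}\|_2\lesssim16^N$.

It remains to estimate $f_N=a\sigma(t)g(x-te_1)$, where $g=\sum_{n=N+1}^{2N}b_{\rho_n}(\cdot-z^n)$. By scaling,

$$
\|b_{\rho_n}\|_2\lesssim4^{-n},\qquad \|\partial_1b_{\rho_n}\|_\infty\lesssim4^n,\qquad \|\partial_1b_{\rho_n}\|_1\lesssim4^{-n}.
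$$

Thus $\|g\|_2\lesssim1$ and $\|\partial_1g\|_2^2\lesssim\sum_{n,n'}4^{-|n-n'|}\lesssim N$. Multiplication by $a$ completes the proof. □

The dimension enters in the last step. A pulse of unit amplitude in $\mathbb R^d$ has $\|\partial_1b_\rho\|_2^2$ of order $\rho^{d-3}$, which is unbounded as $\rho\to0$ if $d=2$.

**Theorem 3.3.** Let $d=3$. For every $u$ in a dense $G_\delta$ subset of $\mathcal U^1$, the state $U_u$ is essentially unbounded on every nonempty open set $O\subset\mathcal R$. If $O$ does not meet $(0,T)\times\omega$, then also $E\ne0$, and hence $|J|=j_c$, on a subset of $O$ of positive measure.

*Proof.* Let $I\times G$ run through a countable base of open cylinders for $\mathcal R$, and let $m\in\mathbb N$. The set

$$
\{u\in\mathcal U^1:\ |U_u|\le m\text{ a.e. in }I\times G\}
$$

is closed by Lemma 2.3(i). For its elements, continuity in time gives $\|U_u(t_1)\|_{L^\infty(G)}\le m$ for every $t_1\in I$. Proposition 3.2, applied with $m+1$, therefore shows that the set has empty interior. Baire's theorem gives the first assertion.

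Suppose that $E=0$ and $u=0$ on a cylinder in $\mathcal R$. There $H$ is independent of time, $\operatorname{curl}H=J$ is bounded, and $\operatorname{div}H=0$ by (2.1). Interior elliptic regularity makes $H$ locally bounded, which contradicts the first assertion. □

## 4. Analysis of the energy flux

Let $d\in\{2,3\}$, $D=-i\nabla$, and

$$
c_2(k):=k^{3/2},\qquad c_3(k):=k^2(\log k)^2.
$$

The following lemma is proved in the appendix.

**Lemma 4.1.** Let $k\ge2$. Suppose that $w\in C^1(\mathbb R,L^2(\mathbb R^d))$ has spatial Fourier support in $\{k/2\le|\xi|\le2k\}$ and satisfies $w_t=i|D|w+f_1+f_2$. Set

$$
N_1:=\|w\|_{L^\infty L^2}^2,\qquad
N_2:=N_1+\|w\|_{L^2}^2+\|w\|_{L^1}\|f_1\|_{L^\infty}+N_1^{1/2}\|f_2\|_{L^1L^2},
$$

and assume that all these norms are finite. Then $\|w\|_{L^4}^4\le Cc_d(k)N_1N_2$, where $C$ is an absolute constant.

Let now $\|u\|_{\mathcal U^1}\le M\le1$. We continue $u$ by $u(T)$ up to time $T+L$, and we extend $u,E,H,J$ by zero to negative times. For $0\le r\le L$, define

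$$
\mathcal E(r):=\max_{t\le T+r}\|U_u(t)\|_{L^2(K_r)}^2+\int_0^{T+r}\!\!\int_{K_r\setminus K}|E|.
$$

By (2.2) and Lemma 2.3,

$$
\mathcal E(L)\le C_1M^2,\qquad \|U_u\|_{L^\infty L^2}+\|\partial_tU_u\|_{L^\infty L^2}\lesssim M.\tag{4.1}
$$

**Lemma 4.2.** Let $0\le r<r+\ell\le L$ and $\mathcal E(r+\ell)\le\alpha$, where $0<\alpha\le1/2$. Then

$$
\mathcal E(r)\le C\ell^{-2}\alpha\cdot
\begin{cases}
\alpha^{1/32},&d=2,\\
\alpha^{1/5}+M^{1/2}|\log\alpha|^{3/2},&d=3,
\end{cases}
$$

with $C$ depending only on $T$ and $L$.

*Proof. Step 1: Localization.* Let

$$
\Sigma:=\{r+\ell/3\le\operatorname{dist}(\cdot,K)\le r+2\ell/3\},\qquad Q:=(0,T+r)\times\Sigma.
$$

Apply (2.2) to $U_u$ and the zero solution, with a function $\phi$ of the distance to $K$ that decreases linearly from one to zero across $\Sigma$. This gives

$$
\mathcal E(r)\lesssim\ell^{-1}\iint_Q|E||H|.\tag{4.2}
$$

By hypothesis and interpolation,

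$$
\|E\|_{L^1(Q)}\le\alpha,\qquad \|E\|_{L^\infty L^2(Q)}\le\alpha^{1/2},\qquad \|E\|_{L^{4/3}(Q)}\lesssim\alpha^{3/4}.\tag{4.3}
$$

Choose smooth cutoffs $\chi_1(t)$ and $\chi_2(x)$ with values in $[0,1]$ and first derivatives $O(1/\ell)$. The function $\chi_1$ is monotone, equals one for $t\le T+r$, and vanishes for $t\ge T+r+\ell$. The function $\chi_2$ equals one on $\Sigma$ and is supported in $\{r<\operatorname{dist}(\cdot,K)<r+\ell\}$. Put $\chi:=\chi_1\chi_2$ and $h:=\chi H$. Then $h=H$ on $Q$, and

$$
\|h\|_{L^\infty L^2}\le\alpha^{1/2},\qquad \|h_t\|_{L^\infty L^2}\lesssim M/\ell.\tag{4.4}
$$

Up to constants, these bounds also hold in $L^1L^2$ and $L^2L^2$, since $h$ vanishes for $t\notin[0,T+L]$. As $\chi u=0$ and $\operatorname{div}H=0$, we have on $\mathbb R^{1+d}$

$$
h_{tt}-\Delta h=\operatorname{curl}(\chi J)-\operatorname{curl}g_1+\partial_tg_2-\nabla g_3,\tag{4.5}
$$

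where

$$
g_1=\chi_tE-\nabla\chi\times H,\qquad g_2=\chi_tH+\nabla\chi\times E,\qquad g_3=\nabla\chi\cdot H.
$$

Here $|\chi J|\le1$ and $\|g_i\|_{L^1L^2}\lesssim\alpha^{1/2}/\ell$. Furthermore, (2.1) gives $h_t=\operatorname{curl}F_1+F_2$ with

$$
F_1=\chi_2(\chi_1'A-\chi_1E),\qquad F_2=\nabla\chi_2\times(\chi_1E-\chi_1'A).
$$

Since $\int|\chi_1'|=1$ and $\|A(t)\|_{L^1(\operatorname{supp}\chi_2)}\le\alpha$ for $t\le T+r+\ell$, it follows that

$$
\|F_1\|_{L^1}\le2\alpha,\qquad \|F_2\|_{L^1}\lesssim\alpha/\ell.\tag{4.6}
$$

*Step 2: Low frequencies and frequencies off the light cone.* For dyadic $k$, let $P_k$ be smooth radial Littlewood–Paley projections with symbols supported in $\{k/2\le|\xi|\le2k\}$. Choose a real $\eta\in C_c^\infty(1/8,8)$ equal to one on $[1/4,4]$, and a dyadic $k_0\ge1$ with $k_0\le\alpha^{-1/5}<2k_0$. We write

$$
h=P_{\le k_0}h+\sum_{k>k_0}(2\operatorname{Re}w_k+v_k),
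$$

where $w_k:=\eta(-i\partial_t/k)P_kh$ and $v_k:=P_kh-2\operatorname{Re}w_k$. Bernstein's inequality gives

$$
\|P_{\le k_0}h\|_{L^\infty}\lesssim k_0^{3/2}\alpha^{1/2}\le\alpha^{1/5}.
$$

The time frequency $\tau$ of $v_k$ satisfies $|\tau|\le k/4$ or $|\tau|\ge4k$. We may therefore divide (4.5) by $|\xi|^2-\tau^2$. This expresses $v_k$ through $\chi J$ and the $g_i$ by multipliers of the form $k^{-1}m(\tau/k,\xi/k)$. The fixed symbols $m$ belong to $H^3(\mathbb R^{1+d})$ and hence have integrable kernels. So $v_k$ is the sum of a term of size $O(1/k)$ in $L^\infty$ and a term of size $O(\alpha^{1/2}/(k\ell))$ in $L^1L^2$. By (4.3),

$$
\iint_Q|E|\Big(|P_{\le k_0}h|+\sum_{k>k_0}|v_k|\Big)\lesssim\ell^{-1}\alpha^{6/5}.\tag{4.7}
$$

*Step 3: Frequencies near the light cone.* On the Fourier support of $w_k$, both $\tau$ and $\tau+|\xi|$ are comparable to $k$. Dividing (4.5) by $\tau+|\xi|$, we obtain

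$$
\partial_tw_k=i|D|w_k+f_1+f_2,\qquad \|f_1\|_{L^\infty}\lesssim1,\qquad \|f_2\|_{L^1L^2}\lesssim\alpha^{1/2}/\ell.
$$

We can also recover $w_k$ from $h_t$ by dividing by $i\tau$. Thus (4.4) and (4.6) give

$$
\|w_k\|_{L^1}\lesssim\alpha/\ell,\qquad
\|w_k\|_{L^pL^2}\lesssim\min\{\alpha^{1/2},M/(k\ell)\}\quad(p=1,2,\infty).\tag{4.8}
$$

Lemma 4.1 applies to each component of $w_k$ with $N_2\lesssim\alpha/\ell$, so that

$$
\|w_k\|_{L^4}^4\lesssim c_d(k)\min\{\alpha,M^2(k\ell)^{-2}\}\,\alpha/\ell.\tag{4.9}
$$

If $d=2$, we bound the minimum by $\alpha^{1/8}(k\ell)^{-7/4}$. Hölder's inequality and (4.3) then yield

$$
\iint_Q|E||w_k|\lesssim k^{-1/16}\ell^{-11/16}\alpha^{33/32},
$$

which is summable over dyadic $k$.

If $d=3$, we use (4.9) for the $O(|\log\alpha|)$ frequencies $k\le1/\alpha$, and (4.8) with $p=1$ for the others. The result is

$$
\sum_{k>k_0}\iint_Q|E||w_k|\lesssim\ell^{-3/4}M^{1/2}\alpha|\log\alpha|^{3/2}+\ell^{-1}M\alpha^{3/2}.
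$$

Together with (4.2) and (4.7), these estimates prove the assertion. □

## 5. Transmission through the wall

We begin with exact shielding in the plane.

**Theorem 5.1.** Let Assumption 2.1 hold with $d=2$. There are $C,M_0>0$, depending only on $T$ and $L$, with $CM_0^{1/32}\le L$, such that $\|u\|_{\mathcal U^1}\le M\le M_0$ implies

$$
U_u=0\quad\text{a.e. in }(0,T)\times K_{L-CM^{1/32}}.
$$

In particular, $\Lambda_1(M)=0$ for $M\le M_0$.

*Proof.* Let $C_2$ be the constant of Lemma 4.2, and put $\alpha_i:=4^{-32i}C_1M^2$. Define $\varrho>0$ by

$$
4C_2\varrho^{-2}\alpha_0^{1/32}=4^{-32}.
$$

Then $\varrho=CM^{1/32}$, and for small $M$ we have $\varrho\le L$ and $\alpha_0\le1/2$. Set $r_i:=L-\varrho+2^{-i}\varrho$. By (4.1), $\mathcal E(r_0)\le\alpha_0$. If $\mathcal E(r_i)\le\alpha_i$, then Lemma 4.2 gives

$$
\mathcal E(r_{i+1})\le C_24^{i+1}\varrho^{-2}\alpha_i^{33/32}=\alpha_{i+1}.
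$$

Letting $i\to\infty$, we obtain $\mathcal E(L-\varrho)=0$. □

**Theorem 5.2.** Let Assumption 2.1 hold with $d=3$, and suppose that $\mathcal R$ contains a point $(t_1,x^1)$ with $x^1$ in the interior of $K$. Then, for all sufficiently small $M>0$,

$$
\exp(-CM^{-2})\le\Lambda_1(M)\le\exp(-cM^{-1/7}).\tag{5.1}
$$

For each $0\le s<1$ and all sufficiently small $M>0$,

$$
c_sM^{1/(1-s)}\le\Lambda_s(M)\le C_sM^{1/(1-s)}|\log M|^{7s/(1-s)}.\tag{5.2}
$$

The lower bounds are achieved by smooth, compactly supported currents. The upper bounds do not require the assumption on $\mathcal R$.

*Proof.* The lower bound in (5.1) is Proposition 3.2 with $u=0$, $G\subset K$, and $N$ of order $M^{-2}$.

For the upper bound, let $n:=\lfloor\varepsilon M^{-1/7}\rfloor$, $\ell:=L/n$, and $\alpha_i:=2^{-i}C_1M^2$. For fixed $\varepsilon>0$ and small $M$, we have $\alpha_0\le1/2$ and $|\log\alpha_i|\le n$ for $0\le i\le n$. Therefore

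$$
\ell^{-2}\big(\alpha_i^{1/5}+M^{1/2}|\log\alpha_i|^{3/2}\big)
\lesssim n^2M^{2/5}+n^{7/2}M^{1/2}
\le\varepsilon^2M^{4/35}+\varepsilon^{7/2}.
$$

If $\varepsilon$ is small, Lemma 4.2 and induction give $\mathcal E(L-i\ell)\le\alpha_i$ for $i\le n$. In particular, $\mathcal E(0)\le2^{-n}C_1M^2$, which proves (5.1).

For the lower bound in (5.2), choose $R$ in section 3 so that the ball of radius $R$ around $x^1$ lies in $K$. Apply Lemma 3.1 with $u=0$, $z^*=0$, and $a=2T+2$. By (3.1), the $\psi_\rho$-average of $E_2+H_3$ at time $t_1$ is at least one, and so $\|U_f(t_1)\|_{L^2(K)}\gtrsim\rho^2$. On the other hand, $\|f\|_{\mathcal U^0}\lesssim\rho^2$ and $\|f\|_{\mathcal U^1}\lesssim1$. By interpolation, $\|f\|_{\mathcal U^s}\lesssim\rho^{2(1-s)}$. It remains to choose $\rho^2$ as a small multiple of $M^{1/(1-s)}$.

Finally, let $\|u\|_{\mathcal U^s}\le M$. Truncating the $Y$-valued cosine series of $u$ at frequency $k\ge1$ gives $u=u'+u''$ with

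$$
\|u'\|_{\mathcal U^1}\le C_3k^{1-s}M,\qquad \|u''\|_{\mathcal U^0}\le C_3k^{-s}M.
$$

By Lemma 2.3(i),

$$
\Lambda_s(M)\le\Lambda_1(C_3k^{1-s}M)+Ck^{-s}M.
$$

Choose $k$ such that $C_3k^{1-s}M=(\gamma|\log M|)^{-7}$, where $\gamma:=1/(c(1-s))$ and $c$ is the constant in (5.1). For small $M$ we have $k\ge1$, and the first term is at most $M^{1/(1-s)}$. The second term is bounded by the right-hand side of (5.2). □

**Remark 5.3.** Let $d=3$, let $\Omega$ be convex, and let $K$ be the closure of its interior. If $T\le\operatorname{dist}(\omega,K)$, then $\Lambda_1\equiv0$ by Lemma 2.3(ii). Otherwise Theorem 5.2 applies. Thus some ball around zero in $\mathcal U^1$ is shielded exactly if and only if it would be shielded without any superconductor. The pulses responsible for this are exponentially thin, so the statement concerns the model (1.1) rather than actual materials.

**Remark 5.4.** The penetrating currents are admissible for the control problem of [15], and they are small in the norm of $W^{1,\infty}((0,T),L^2)$ that governs strong solutions there. They are not small in the $H^2$ norm of its cost functional. Theorem 5.1 and the upper bound in (5.1) carry over to every $s>1$ by embedding, but we do not know whether $\Lambda_s(M)$ vanishes for small $M$ when $d=3$ and $s>1$. We do not claim that the exponents $2$ and $1/7$ in (5.1) are optimal.

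## Appendix. Proof of Lemma 4.1

*Step 1: Angular pieces.* Let $0<\theta\le1/3$ and $\nu\in S^{d-1}$. A $(\theta,\nu)$-cutoff is a smooth function $\zeta:S^{d-1}\to[0,1]$, supported within distance $\theta$ of $\nu$, whose derivatives of order $n$ are $O(\theta^{-n})$ with fixed constants. Put $w_\zeta:=\zeta(D/|D|)w$ and

$$
\Theta(z):=k^d\theta^{d-1}(1+k|\nu\cdot z|+k\theta|z|)^{-10}.
$$

The Fourier support of $w_\zeta$ lies in a box of length $O(k)$ in the direction $\nu$ and of width $O(k\theta)$ in the other directions. On the corresponding sector, $|\xi|-\nu\cdot\xi=O(k\theta^2)$, with the matching bounds for derivatives. Integration by parts (cf. [13, Chapter IX, §4]) gives kernels $p_0,p_1,p$ such that

$$
w_\zeta=p_0*w,\qquad w_\zeta=p_1*w_\zeta,\qquad (|D|-\nu\cdot D)w_\zeta=p*w_\zeta,\tag{A.1}
$$

where $|p_0|+|p_1|\lesssim\Theta$, $|p|\lesssim k\theta^2\Theta$, and $\hat p$ is real. In particular,

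$$
\|p_0\|_1+\|p_1\|_1\lesssim1,\qquad \int|p(z)|\,|z|\,(1+k\theta|z|)^2dz\lesssim\theta.\tag{A.2}
$$

*Step 2: Two separated pieces.* Let $w_1,w_2$ be such pieces with the same $\theta$ and with directions $\nu_1\ne\nu_2$. Put $e:=(\nu_2-\nu_1)/|\nu_2-\nu_1|$ and $a(r):=\arctan(k\theta r)$, and define

$$
\begin{aligned}
I(t)&:=\iint a(e\cdot(x-y))|w_1(t,x)|^2|w_2(t,y)|^2\,dx\,dy,\\
Z(t)&:=\iint a'(e\cdot(x-y))|w_1(t,x)|^2|w_2(t,y)|^2\,dx\,dy.
\end{aligned}
$$

Each piece satisfies

$$
\partial_tw_\zeta=\nu\cdot\nabla w_\zeta+ip*w_\zeta+p_0*(f_1+f_2).
$$

The two transport terms contribute $|\nu_2-\nu_1|Z$ to $I'$.

To treat the terms with $p$, fix $y$ and write $a_y(x):=a(e\cdot(x-y))$. Since $\hat p$ is real,

$$
2\operatorname{Re}\int a_y\,\overline{w_1}\,i(p*w_1)
=i\iint\big(a_y(x)-a_y(x')\big)p(x-x')w_1(x')\overline{w_1(x)}\,dx\,dx'.
$$

We use the elementary inequality

$$
|a(r)-a(r')|\le2|r-r'|(1+k\theta|r-r'|)^2\min\{a'(r),a'(r')\}.
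$$

Together with (A.2), it bounds the preceding expression in modulus by $C\theta\int a'(e\cdot(x-y))|w_1(x)|^2dx$. The same argument applies to $w_2$. Finally, we estimate the source terms by means of $|a|\le\pi/2$ and

$$
F(t):=\|w(t)\|_1\|f_1(t)\|_\infty+\|w(t)\|_2\|f_2(t)\|_2,
$$

which satisfies $\int F\,dt\le N_2$. We arrive at

$$
I'\ge(|\nu_2-\nu_1|-C_0\theta)Z-CF\big(\|w_1\|_2^2+\|w_2\|_2^2\big),\tag{A.3}
$$

where $C_0$ depends only on the constants in the definition of a cutoff.

By (A.1) and the Cauchy–Schwarz inequality, $|w_2|^2\lesssim\Theta*|w_2|^2$. Since $\Theta(z)\lesssim k^{d-1}\theta^{d-2}a'(e\cdot z)$, we also have

$$
\|w_1w_2\|_2^2\lesssim k^{d-1}\theta^{d-2}Z.\tag{A.4}
$$

*Step 3: Summation.* Let $\kappa:=\max\{6,2C_0\}$ and $\theta_j:=2^{1-j}/\kappa$. For each $j\ge0$, choose a partition of unity $\{\zeta^j_\nu\}$ by $(\theta_j,\nu)$-cutoffs, indexed by a maximal $\theta_j/2$-separated subset of the sphere. For unit vectors $\xi,\xi'$, set

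$$
q_j(\xi,\xi'):=\sum_{|\nu-\nu'|\le\kappa\theta_j}\zeta^j_\nu(\xi)\zeta^j_{\nu'}(\xi').
$$

Then $q_0=1$. Moreover, $q_j=1$ for $|\xi-\xi'|\le(\kappa-2)\theta_j$, while $q_{j+1}=0$ for $|\xi-\xi'|>(\kappa+2)\theta_j/2$. As $\kappa\ge6$, it follows that

$$
q_j-q_{j+1}=q_j(1-q_{j+1})=\sum(\zeta^j_\nu\zeta^{j+1}_\mu)(\xi)\,(\zeta^j_{\nu'}\zeta^{j+1}_{\mu'})(\xi'),
$$

where the sum runs over $|\nu-\nu'|\le\kappa\theta_j$ and $|\mu-\mu'|>\kappa\theta_{j+1}$. The factors are cutoffs of width $\theta_{j+1}$, with constants independent of $\kappa$. In every nonzero term $|\mu-\mu'|\lesssim\theta_j$, and each direction occurs in a bounded number of terms.

Let $j_*$ be the first index with $\theta_{j_*}\le k^{-1/2}$. Then $j_*\lesssim\log k$, and $\theta_{j_*}$ is comparable to $k^{-1/2}$. The identity $1=\sum_{j<j_*}(q_j-q_{j+1})+q_{j_*}$ induces a decomposition

$$
w^2=\sum_{j<j_*}S_j+S_*
$$

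into sums of products $w_1w_2$. Within each sum, the spatial Fourier supports of the products lie in sectors of bounded overlap. (At angles of order one, the number of terms is itself bounded.) Also, $\sum(\|w_1\|_2^2+\|w_2\|_2^2)\lesssim\|w\|_2^2$ within each sum.

For $j<j_*$, we integrate (A.3) in time and sum over the products in $S_j$. The boundary terms are $O(N_1^2)$ and the source terms are $O(N_1N_2)$. By (A.4) and Plancherel's theorem,

$$
\|S_j\|_{L^2}^2\lesssim\sum\|w_1w_2\|_{L^2}^2\lesssim k^{d-1}\theta_j^{d-3}N_1N_2.
$$

For the last sum, Bernstein's inequality gives

$$
\|S_*\|_{L^2}^2\lesssim k^d\theta_{j_*}^{d-1}\int\|w\|_2^4\,dt\lesssim k^{(d+1)/2}N_1N_2.
$$

By the triangle inequality, $\|w^2\|_{L^2}$ is at most a constant times $k^{3/4}(N_1N_2)^{1/2}$ if $d=2$, and a constant times $k\log k\,(N_1N_2)^{1/2}$ if $d=3$. □
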